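# ESTIMATING ILL-CONDITIONED COVARIANCE MATRICES WITH A BANDED CHOLESKY FACTOR WHEN THE ORDER IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Covariance estimators based on the Cholesky decomposition need the order of the variables, and their theory usually needs bounded eigenvalues. We remove both requirements for Gaussian data whose autoregressive matrix has bandwidth $w$ in some unknown order. More generally, it suffices that the graph of the $p\times p$ precision matrix, also unknown, has treewidth at most $w$.

Our first estimator runs in polynomial time, with an exponent that does not depend on $w$. If the eigenvalues lie in $[1/\kappa,\kappa]$, it reaches any small Kullback–Leibler error $\varepsilon$ from $O(pw^2\log^6p\,\log^2\kappa/\varepsilon)$ observations. It does not need to know $w$, and it satisfies an oracle inequality under small misspecification. Our second estimator takes time $p^{O(w)}$ and makes no assumption on the eigenvalues. It needs $O(pw\log^4p/\varepsilon)$ observations, which matches the rate for a known order up to logarithms.

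The main tool is an algorithm for splitting a Gaussian vector into two large, weakly dependent parts. It compares the Cholesky factors for an order and for its reverse. Sparse factors of large treewidth are not covered in general.

## LIST OF NOTATIONS

| Symbol | Meaning |
|---|---|
| $\Vert A\Vert,\ \Vert A\Vert_F,\ \Vert A\Vert_0$ | Operator norm, Frobenius norm, number of nonzero entries |
| $A_{XY}$ | Submatrix with rows $X$ and columns $Y$ |
| $\mathbb R^Y$ | Vectors supported on the index set $Y$ |
| $\langle u,v\rangle_K$ | The inner product $u'Kv$ |
| $\mathrm{KL}(P,Q)$ | $E_P\log(dP/dQ)$ |
| $a\lesssim b$ | $a$ is at most an absolute constant times $b$ |

# CHAPTER 1. Introduction

A Gaussian covariance matrix of dimension $p$ can be estimated to small Kullback–Leibler error from about $p^2$ observations. If each variable depends only on its $w$ immediate predecessors, about $pw$ observations suffice, because one can fit $p$ short regressions. This saving is the main attraction of the Cholesky decomposition, and it appears to depend on knowing the order.

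Jiang (2012) proved convergence rates for penalized Cholesky estimators with a given order and bounded eigenvalues, and left open what to do when no order is available. The examples in that thesis show that the eigenvalue condition also matters. One of its first simulated models is
$$x_k=0.5x_{k-1}+0.5x_{k-2}+\epsilon_k. \tag{1.1}$$
This model has a unit root, so the largest eigenvalue of its covariance matrix grows like $p^2$. The regressions fitted there to cattle weights also have coefficients that sum to nearly one.

Either difficulty is easy to handle alone. With a known order and bandwidth, least squares needs no eigenvalue condition. With bounded eigenvalues, the graphical lasso needs no order. We show that the two can be handled together, in polynomial time and with a sample size nearly linear in $p$ when $w$ is small.

## 1.1 Cholesky Decomposition

For a given order, the modified Cholesky decomposition of a positive definite matrix $\Sigma$ is $T\Sigma T'=D$, with $T$ unit lower triangular and $D$ diagonal (Pourahmadi 1999). The precision matrix is $\Omega=T'D^{-1}T$. We say that $T$ has bandwidth $w$ if $T_{kl}=0$ whenever $k-l>w$. In that case $\Omega$ also has bandwidth $w$.

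The rows of $D^{-1/2}T$ arise from applying Gram–Schmidt to the coordinate vectors in the inner product $\langle\cdot,\cdot\rangle_\Sigma$. Given any positive definite $K$ and any order, let $u_i$ be the resulting orthonormal vectors for $K$. Let $v_i$ be those for the reversed order. In both cases $i$ labels the variable. We call
$$W_{ij}=\langle u_i,v_j\rangle_K^2 \tag{1.2}$$
the *reversal matrix* of the order. It is doubly stochastic.

## 1.2 Treewidth

The graph of $\Omega$ joins $i\ne j$ when $\Omega_{ij}\ne0$. A tree decomposition places sets of vertices, called bags, at the nodes of a tree. Every vertex and every edge must lie in a bag, and the bags containing a given vertex must form a subtree. The graph has treewidth at most $w$ if this can be done with bags of size at most $w+1$. Bandwidth $w$ in any order implies treewidth at most $w$.

We use two standard properties (Robertson and Seymour 1986). Such a graph has at most $wp$ edges. Also, every vertex set $C$ contains a *separator* $S$, with $|S|\le w+1$, such that each component of the graph induced on $C\setminus S$ has at most $|C|/2$ vertices.

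## 1.3 Dependence Across a Cut

Let $K$ be positive definite with index set $C$, and let $Y\subset C$ have complement $\bar Y$. The canonical correlations $\sigma_i$ are the singular values of $K_{YY}^{-1/2}K_{Y\bar Y}K_{\bar Y\bar Y}^{-1/2}$. Put
$$\rho_K(Y)=\sum_i\sigma_i^2,\qquad
\mathcal I_K(Y)=\frac12\log\frac{\det K_{YY}\det K_{\bar Y\bar Y}}{\det K}=-\frac12\sum_i\log(1-\sigma_i^2).$$
Thus $\rho_K\le2\mathcal I_K$. The quantity $\mathcal I_K(Y)$ is the mutual information between the two parts of a Gaussian vector with covariance $K$. Jacobi's determinant identity gives $\mathcal I_K=\mathcal I_{K^{-1}}$.

If $P_Y$ denotes the $K$-orthogonal projection on $\mathbb R^Y$, then $\rho_K(Y)=\operatorname{tr}(P_YP_{\bar Y})$. We call $Y$ *$\alpha$-balanced* if both $Y$ and $\bar Y$ have at least $\alpha|C|$ elements.

# CHAPTER 2. Literature Review

## 2.1 Methods Based on Ordered Data

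Huang et al. (2006) penalized the autoregressive coefficients, and Jiang (2012) did so jointly for several groups. Verzelen (2010) studied adaptive estimation under Kullback–Leibler loss. Liu and Ren (2020) found minimax rates for bandable factors. Bhattacharyya et al. (2022) showed that least squares has nearly optimal sample complexity for a Gaussian Bayesian network of known structure. All of these take the order as given.

## 2.2 Methods Without an Order

Van de Geer and Bühlmann (2013) analyzed penalized likelihood maximized over all orders. No polynomial algorithm is known for that maximization. For a precision matrix with $m$ nonzero entries, the graphical lasso has squared Frobenius error of order $m\log p/n$ (Rothman et al. 2008). The constant grows polynomially with the condition number.

Some guarantees avoid the condition number. Misra, Vuffray and Lokhov (2020) recover the graph when partial correlations are bounded below. Kelner et al. (2020) treat attractive and walk-summable models. Daskalakis, Kandiros and Yao (2025) assume equal error variances. We make none of these assumptions. In an ill-conditioned model, an edge with an undetectably small partial correlation can still have a large effect on the distribution.

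## 2.3 Methods Based on Tree Decompositions

For trees, the Chow–Liu algorithm learns a Gaussian model from a nearly linear number of observations (Wang et al. 2024). For treewidth two or more, maximum likelihood structure selection is NP-hard for discrete data (Srebro 2003).

Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) learn discrete models of bounded treewidth by testing conditional mutual information. Their methods take time $p^{O(w)}$, and their sample bounds are higher powers of $p$. Our second method builds on the local tests of Chechetka and Guestrin.

Closest to our first method is the work of Kelner et al. (2021). For sparse regression with a design of small treewidth, they construct a sparse change of basis that makes the lasso succeed regardless of conditioning. The construction is given the dependency graph. We use the same principle, but must find the basis without the graph.

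## 2.4 Motivation and Significance

For $w\ge2$ and polynomially large condition number, we know of no published polynomial time estimator with nearly linear sample complexity when the structure is unknown. The objectives of this paper are:

1. To find a balanced cut with $\rho_K$ at most $O(\log p)$ times the best mutual information of a balanced cut, up to an additive $O(\log p)$.
2. To build from such cuts an estimator whose running time is a fixed polynomial for all $w$, and whose error involves only the logarithm of the condition number.
3. To remove the condition number altogether, and match the known-order rate up to logarithms, when time $p^{O(w)}$ is allowed.

The first objective needs more than submodularity of mutual information. For a general symmetric submodular function given by an oracle, balanced cuts cannot be approximated within $o(\sqrt{p/\log p})$ using polynomially many queries (Svitkina and Fleischer 2011).

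Our new ingredient is Lemma A.1. It says that the reversal matrix is a weighted graph that measures every prefix cut of its order exactly, and that charges no cut more than a constant times its mutual information.

We combine this with several known ideas:

- metric relaxation and ball growing (Leighton and Rao 1999; Even et al. 1999);
- projected gradient steps against changing linear costs (Zinkevich 2003);
- a chain of regularized matrices, each preconditioning the next (Li, Miller and Peng 2013);
- nested dissection (George 1973).

Chapter 3 describes the methods and states the theorems. Chapter 4 gives examples and Chapter 5 concludes. The theorems are proved in the Appendix.

# CHAPTER 3. Model Description

## 3.1 Model and Loss

We observe $n$ independent vectors from $N(0,\Sigma)$ in dimension $p\ge3$, and write $\Omega=\Sigma^{-1}$. Throughout, $w\ge1$, $\kappa\ge3$ and $g=\lceil11\log p\rceil$. Our loss is $\mathcal L(\hat\Omega,\Omega)$, where
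$$\mathcal L(B,A)=\|A^{-1/2}BA^{-1/2}-I\|_F^2.$$
When it is at most $1/4$, this loss is equivalent to the Kullback–Leibler divergence in either direction. If the eigenvalues are also bounded, it is equivalent to the squared Frobenius errors for $\Omega$ and $\Sigma$ used by Jiang (2012).

Define the *information width* of $\Omega$ by
$$h(\Omega)=\sup_{t\ge0}\ \max_{|C|\ge2}\ \min_{Y}\ \mathcal I_{(\Omega+tI)_{CC}}(Y),$$
where $Y$ ranges over the $1/4$-balanced subsets of $C$.

**Proposition 3.1.** *If the graph of $\Omega$ has treewidth at most $w$ and its eigenvalues lie in $[1/\kappa,\kappa]$, then $\|\Omega\|_0\le(2w+1)p$ and $h(\Omega)\le(w+1)\log\kappa$.*

The first claim follows from the bound on the number of edges. For the second, put $K=(\Omega+tI)_{CC}$ and take a separator $S$ of $C$. The components of $C\setminus S$ and the single vertices of $S$ are pieces of size at most $|C|/2$. Collect pieces until their union $Y$ has size at least $|C|/4$. Then $Y$ is $1/4$-balanced.

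Every nonzero entry of $K_{Y\bar Y}$ lies in a row or column indexed by $S$, so at most $w+1$ canonical correlations are nonzero. The eigenvalues of $K_{YY}$ and of the Schur complement $K_{YY}-K_{Y\bar Y}K_{\bar Y\bar Y}^{-1}K_{\bar YY}$ lie between the extreme eigenvalues of $K$. Hence $1-\sigma_i^2\ge\kappa^{-2}$, which proves the claim.

## 3.2 Reversal Method

The method uses two routines.

**Routine Cut$(K)$.** Let $K$ have index set $C$ of size $q\ge2$, and put $\delta=1/(200\log q)$. Let $\mathcal D$ be the polytope of pseudometrics $d$ on $C$ satisfying
$$0\le d_{ij}\le1,\qquad \sum_jd_{ij}\ge q/4\quad\text{for every }i.$$
Start from $d_{ij}=1$ for $i\ne j$, and repeat the following steps $q^3$ times.

*Step 1.* Choose a point that has not been removed. Let $B_l$ be the set of unremoved points within distance $l\delta$ of it. Take the least $l\ge0$ with $|B_{l+1}|\le1.05|B_l|$, call $B_l$ a core, and remove $B_{l+1}$. Continue until no point remains. Collect cores in decreasing order of size until their union $A$ has at least $q/11$ points.

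*Step 2.* Order all of $C$ by increasing distance from $A$. Record the $1/11$-balanced prefixes of this order, and compute its reversal matrix $W$.

*Step 3.* Replace $d$ by the Frobenius projection of $d-W/q$ on $\mathcal D$.

Return the recorded set with the smallest $\rho_K$.

**Routine Basis$(K)$.** Starting from $C=\{1,\dots,p\}$, split each set $C$ by Cut$(K_{CC})$ until only single points remain. We call the resulting sets clusters. They form a binary tree of depth at most $g$.

For a child $X$ of $C$, consider the canonical vectors of this split that lie in $\mathbb R^X$ and have $\sigma_i>1/(2g)$. Let $Z_X$ be their $K$-orthogonal complement in $\mathbb R^X$. Set $U_C=\mathbb R^p$ at the root, and define $U_X=U_C\cap Z_X$ recursively.

If $C$ has children $X$ and $\bar X$, let the columns of $L_C$ be a $K$-orthonormal basis of the $K$-orthogonal complement of $U_X+U_{\bar X}$ in $U_C$. At a leaf, take a $K$-orthonormal basis of $U_C$. Return the matrix $L$ with column blocks $L_C$.

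**The estimator.** The only input besides the data is a bound $\kappa$. Put $N=\lceil2\log_2\kappa\rceil+1$ and $t_j=2^{-j}\kappa$. Divide the sample into $N$ batches of size $\nu=\lfloor n/N\rfloor$. Begin with $L=\kappa^{-1/2}I$ and single points as clusters. For $j=0,\dots,N-1$:

1. From batch $j$, compute $\tilde\Omega=(\nu-p)(\sum xx')^{-1}$.
2. Let $R$ be the largest number of columns in a block of $L$. Put $\lambda=a_1\sqrt{(R+\log(p\kappa))/\nu}$, where $a_1$ is a large absolute constant.
3. In every block $L_C'\tilde\Omega L_{C'}$, replace each singular value $s$ by $(s-\lambda)_+$. Call the resulting symmetric matrix $\hat M$.
4. Set $\hat\Omega_j=(L')^{-1}\hat ML^{-1}$, and replace $L$ by Basis$(\hat\Omega_j+t_jI)$.

The estimate is $\hat\Omega=\hat\Omega_{N-1}$. If this matrix or an input to Basis is not positive definite, return $I$.

## 3.3 Separator Method

Here $w$ is an input. Put $k=w+1$, and divide the sample into $g+2$ batches of size $\nu=\lfloor n/(g+2)\rfloor$. Let $\tau=a_2k\log p/\nu$, where $a_2$ is a large absolute constant. We again build a tree of clusters from the full index set, using a fresh batch at each depth.

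If $|C|\le k$, set $S_C=C$ and stop. Otherwise do the following for each $S\subset C$ with $|S|\le k$, writing $F=C\setminus S$.

*Step 1.* Regress $x_F$ on all the other variables. Let $\hat\Gamma$ be the unbiased estimate of the residual covariance $\Gamma=(\Omega_{FF})^{-1}$. Write $\hat I(\cdot\,;\cdot)$ for mutual information under $N(0,\hat\Gamma)$.

*Step 2.* Call $U\subset F$ *inseparable* if $2\le|U|\le3k$ and
$$\hat I(U_1;U_2)>2\tau\min(|U_1|,|U_2|)$$
for every partition of $U$ into two nonempty sets. Join any two points that lie in a common inseparable set. Accept $S$ if every resulting component has at most $|C|/2$ points.

Take any accepted set as $S_C$, and return $I$ if there is none. Group its components into two sets $X$ and $\bar X$ of size at most $3|C|/4$. Those that are nonempty are the children of $C$.

Finally, order the variables by listing the sets $S_C$ from the root downward. Using the last batch, regress each variable in $S_C$ on the earlier variables of $S_C$ and on the sets $S_{C'}$ of all ancestors $C'$. This gives $\hat T$, $\hat D$ and $\hat\Omega=\hat T'\hat D^{-1}\hat T$.

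## 3.4 Computation Issue

We count real arithmetic operations, and treat eigendecompositions and convex quadratic programs of polynomial size as polynomial time subroutines.

The reversal method calls Cut fewer than $pN$ times. Each call performs $O(p^3)$ Cholesky decompositions and projections, and compares $O(p^4)$ candidate cuts. The total time is a fixed polynomial in $p$, $n$ and $\log\kappa$. The separator method enumerates sets of size $O(w)$ and takes time $np^{O(w)}$.

## 3.5 Main Results

The first theorem is deterministic and holds for every positive definite matrix.

**Theorem 3.1.** *Let $K$ be positive definite of size $q\ge2$. Then Cut$(K)$ returns a $1/11$-balanced set $X$ such that, for every $1/4$-balanced set $Y$,*
$$\rho_K(X)\le200\,\{36\,\mathcal I_K(Y)+1\}\log q.$$

It cannot usefully be applied to the sample covariance matrix, because sampling noise adds mutual information of order $p^2/n$ to a balanced cut. This is why the reversal method alternates between cutting and denoising.

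In the next two theorems, $a_0>0$ is a small absolute constant.

**Theorem 3.2.** *Assume that the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. For any positive definite $\Omega_*$, put*
$$\varepsilon=\mathcal L(\Omega_*,\Omega)+\frac{\|\Omega_*\|_0\,\{h(\Omega_*)+\log\kappa\}\,\log\kappa\,\log^6p}{n}.$$
*If $\varepsilon\le a_0$, the reversal method satisfies $\mathcal L(\hat\Omega,\Omega)\lesssim\varepsilon$ with probability at least $1-1/p$.*

Suppose that the graph of $\Omega$ has treewidth at most $w$. Taking $\Omega_*=\Omega$ and using Proposition 3.1 gives
$$\mathcal L(\hat\Omega,\Omega)\lesssim\frac{\|\Omega\|_0\,w\log^2\kappa\,\log^6p}{n}\lesssim\frac{pw^2\log^2\kappa\,\log^6p}{n}, \tag{3.1}$$
provided that the middle expression is below a small absolute constant. The general statement shows that exact sparsity is not required.

**Theorem 3.3.** *Assume that the graph of $\Omega$ has treewidth at most $w$, with no condition on its eigenvalues. If $pw\log^4p/n\le a_0$, the separator method satisfies*
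$$\mathcal L(\hat\Omega,\Omega)\lesssim\frac{pw\log^4p}{n}$$
*with probability at least $1-1/p$. It returns an order in which every row of $\hat T$ has $O(w\log p)$ nonzero entries.*

This rate is sharp up to the logarithms. Block diagonal matrices with blocks of size $w+1$ have bandwidth $w$. Even when the blocks are known, their minimax Kullback–Leibler risk is of order $pw/n$ (James and Stein 1961).

# CHAPTER 4. Examples

The following are consequences of the theorems. No simulations are reported.

**Example 1: Unit roots.** Suppose that the coordinates of (1.1) are arbitrarily permuted and that the error variances are bounded above and below. Then $w=2$ and $\kappa=O(p^2)$. Both methods are consistent once $n/p$ exceeds a fixed power of $\log p$. The sample covariance matrix needs $n\gg p^2$. The separator method keeps its guarantee for arbitrary time-varying coefficients and variances, including explosive ones.

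**Example 2: Bayesian networks.** Suppose that a Gaussian network has in-degree at most $b$ and that its skeleton has treewidth $v$. Adding to each bag the parents of its members shows that the graph of $\Omega$ has treewidth below $(v+1)(b+1)$. For fixed $b$ and $v$, Theorem 3.3 gives polynomial time and nearly linear sample size. It does not require faithfulness, equal variances or a known skeleton. Polytrees are the case $v=1$.

**Example 3: Planar graphs.** Here $\|\Omega\|_0\le7p$ and $w=O(\sqrt p)$ (Lipton and Tarjan 1979). By (3.1), $O(p^{3/2}\log^6p\,\log^2\kappa/\varepsilon)$ observations suffice in polynomial time for any small error $\varepsilon$, without knowledge of the graph.

**Example 4: Several groups.** In the setting of Jiang (2012), with a fixed number of groups, either method can be applied to each group whose precision matrix meets its assumptions. The errors add. The groups need not share an order.

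# CHAPTER 5. Conclusion

For Gaussian autoregressions of fixed bandwidth, not knowing the order costs only logarithmic factors in sample size. This holds in polynomial time and for arbitrary eigenvalues. When the bandwidth grows, one polynomial time algorithm still works, at the price of a further factor $w\log^2\kappa$.

Several questions remain.

- We do not know whether that further factor is necessary.
- We have not obtained nearly linear sample complexity for general sparse Cholesky factors, whose graphs can have treewidth proportional to $p$.
- Both methods need $n>p$, and their constants and running times were chosen for the proofs.
- They do not try to recover the generating order, which is generally not identifiable, and they do not borrow strength across groups.

# APPENDIX A

We use two standard facts.

**(F1)** Let $\lambda_i$ be the eigenvalues of $A^{-1}B$, with $A$ and $B$ positive definite. Consider $\mathcal L(B,A)$, $\mathcal L(A,B)$, $\sum_i\log^2\lambda_i$, and the two Kullback–Leibler divergences between the corresponding Gaussian laws. If one is at most $1/4$, all are within absolute constant factors of each other. Moreover, $(\sum_i\log^2\lambda_i)^{1/2}$ is a metric (Bhatia 2007, Chapter 6).

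**(F2)** If $G$ is Wishart$_b(\nu,I)$, $z>0$ and $b+z\le\nu$, then $\|G/\nu-I\|\lesssim\sqrt{(b+z)/\nu}$ with probability at least $1-2e^{-z}$ (Davidson and Szarek 2001). If $G$ is Wishart$_p(\nu,I)$ with $\nu\ge p$, and $U$ is a fixed $p\times b$ matrix with orthonormal columns, then $(U'G^{-1}U)^{-1}$ is Wishart$_b(\nu-p+b,I)$ (Muirhead 1982, Theorem 3.2.11).

## A.1 Four Lemmas

**Lemma A.1.** *Let $W$ be the reversal matrix of any order for $K$. For every prefix $X$ of the order, and for every set $Y$,*
$$\sum_{i\in X,\,j\notin X}W_{ij}=\rho_K(X),\qquad\sum_{i\in Y,\,j\notin Y}W_{ij}\le18\,\mathcal I_K(Y).$$

**Proof.** All norms, projections and adjoints refer to $\langle\cdot,\cdot\rangle_K$. The vectors $u_i$, $i\in X$, form an orthonormal basis of $\mathbb R^X$. The vectors $v_j$, $j\notin X$, form one of $\mathbb R^{\bar X}$. The first sum is therefore $\operatorname{tr}(P_XP_{\bar X})$.

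Now fix $Y$. Let $\alpha_i$ be the squared distance from the coordinate vector $e_i$ to the span of all its predecessors. Let $\beta_i$ be its squared distance to the span of the predecessors on its own side of the cut. Then
$$\prod_i\alpha_i=\det K,\qquad\prod_i\beta_i=\det K_{YY}\det K_{\bar Y\bar Y},\qquad\alpha_i\le\beta_i.$$

For $i\in Y$, let $f_i\in\mathbb R^Y$ be the normalized residual of $e_i$ on its predecessors in $Y$. Since $u_i$ is orthogonal to all predecessors, $\langle u_i,f_i\rangle^2=\alpha_i/\beta_i$. Hence
$$\sum_{i\in Y}\|(I-P_Y)u_i\|^2\le\sum_{i\in Y}\Big(1-\frac{\alpha_i}{\beta_i}\Big)\le\sum_i\log\frac{\beta_i}{\alpha_i}=2\mathcal I_K(Y).$$
The same argument for the reversed order gives $\sum_{j\notin Y}\|(I-P_{\bar Y})v_j\|^2\le2\mathcal I_K(Y)$.

Let $U$ and $V$ be the isometries with columns $(u_i)_{i\in Y}$ and $(v_j)_{j\notin Y}$. Then
$$U^*V=U^*(I-P_Y)V+U^*P_Y(I-P_{\bar Y})V+U^*P_YP_{\bar Y}V.$$
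The first two terms have squared Frobenius norm at most $2\mathcal I_K(Y)$. The third has squared Frobenius norm at most $\rho_K(Y)\le2\mathcal I_K(Y)$. Thus $\|U^*V\|_F^2\le18\,\mathcal I_K(Y)$. ∎

**Lemma A.2.** *If $\mathcal L(K,A)\le1/4$, then $\mathcal I_{K_{CC}}(Y)\le2\,\mathcal I_{A_{CC}}(Y)+1$ for all $Y\subset C$.*

**Proof.** Work in $\langle\cdot,\cdot\rangle_A$. The operator $\Delta=A^{-1}K-I$ is self-adjoint with Frobenius norm at most $1/2$. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, every index set $B$ satisfies
$$\operatorname{tr}(P_B\Delta)-\tfrac14\le\log\frac{\det K_{BB}}{\det A_{BB}}\le\operatorname{tr}(P_B\Delta).$$
The operator $\Pi=P_Y+P_{C\setminus Y}-P_C$ has squared Frobenius norm $2\rho_{A_{CC}}(Y)\le4\mathcal I_{A_{CC}}(Y)$. Therefore
$$2\mathcal I_{K_{CC}}(Y)-2\mathcal I_{A_{CC}}(Y)\le\operatorname{tr}(\Pi\Delta)+\tfrac14\le\sqrt{\mathcal I_{A_{CC}}(Y)}+\tfrac14,$$
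which implies the claim. ∎

**Lemma A.3.** *Suppose that every split made by Basis$(K)$ has $\rho\le\rho_0$, where $\rho_0\ge1$. Then $L$ is square, each block $L_C$ is supported on the rows $C$ and has at most $8g^3\rho_0$ columns, and*
$$\tfrac12I\preceq L'KL\preceq2I.$$

**Proof.** Put $\eta=1/(2g)$. At most $r=\rho_0/\eta^2$ canonical correlations of a split exceed $\eta$. Thus $Z_X$ has codimension at most $r$ in $\mathbb R^X$. By induction, at depth $j$ the space $U_X$ has codimension at most $jr$ in $\mathbb R^X$. At an internal cluster, the number of columns of $L_C$ is at most
$$|C|-\dim U_X-\dim U_{\bar X}\le2gr=8g^3\rho_0.$$
At a leaf it is at most one.

For $u\in U_X$ and $v\in U_{\bar X}$, we have $|\langle u,v\rangle_K|\le\eta\|u\|_K\|v\|_K$. The columns of $L_C$ are orthonormal and orthogonal to both spaces. By induction on the height $j$ of $C$, the columns belonging to $C$ and its descendants form a basis of $U_C$. Their Gram matrix has eigenvalues in $[(1-\eta)^j,(1+\eta)^j]$. At the root, this interval lies in $[1/2,2]$. ∎

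The last lemma is a version of the local-to-global inequality of Chechetka and Guestrin (2007), with bags merged to reduce their number.

**Lemma A.4.** *Let a Gaussian vector indexed by $F$ have a precision matrix of treewidth at most $k-1$. There are at most $|F|/k+1$ sets $B$, each of size at most $3k$, such that every partition $F=X\cup\bar X$ satisfies*
$$I(X;\bar X)\le\sum_BI(B\cap X;B\cap\bar X).$$

**Proof.** Take a rooted tree decomposition with bags of size at most $k$. Call a vertex of a bag new if it is absent from the parent bag. By inserting nodes, we may assume that each node has at most two children and at most one new vertex.

Repeatedly detach a minimal subtree containing at least $k$ new vertices. It contains at most $2k-1$ of them. Merge each detached subtree, and the final remainder, into a single bag. This gives a tree decomposition with the stated number and size of bags.

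Let $R_B$ be the intersection of a merged bag $B$ with its parent, and let $H$ denote differential entropy. The Markov property gives
$$H(F)=\sum_B\{H(B)-H(R_B)\}.$$
The chain rule, after dropping conditioning variables, gives
$$H(X)\le\sum_B\{H(B\cap X)-H(R_B\cap X)\},$$
and likewise for $\bar X$. Consequently
$$I(X;\bar X)\le\sum_B\{I(B\cap X;B\cap\bar X)-I(R_B\cap X;R_B\cap\bar X)\}.$$
The subtracted terms are nonnegative. ∎

## A.2 Proof of Theorems

**Proof of Theorem 3.1.** Consider one iteration. The index $l$ chosen for a core satisfies $1.05^l\le q$, so the core has radius $l\delta<1/8$. If it has $z$ points and centre $i$, then
$$q/4\le\sum_jd_{ij}\le z/8+q-z.$$
Hence $z\le6q/7$.

The cores together contain at least $20q/21$ points, and distinct cores are more than $\delta$ apart. The set $A$ is either one core or has fewer than $2q/11$ points. The other cores therefore contain at least $2q/21>q/11$ points.

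Let $\phi_i$ be the distance from $i$ to $A$. For $0\le t<\delta$, the set $X_t=\{i:\phi_i\le t\}$ is a prefix that contains $A$ and avoids the other cores. It is therefore recorded. By the identity in Lemma A.1,
$$\int_0^\delta\rho_K(X_t)\,dt\le\sum_{i,j}W_{ij}|\phi_i-\phi_j|\le\sum_{i,j}W_{ij}d_{ij}=:\langle W,d\rangle. \tag{A.1}$$

Let $d^Y_{ij}$ be the indicator that $Y$ separates $i$ from $j$. Then $d^Y\in\mathcal D$. The inequality in Lemma A.1, applied to $Y$ and $\bar Y$, gives $\langle W,d^Y\rangle\le36\,\mathcal I_K(Y)$ in every iteration.

Since $W$ is doubly stochastic, $\|W\|_F^2\le q$. Projection on $\mathcal D$ does not increase the distance to $d^Y$, so the next iterate $d^+$ satisfies
$$\|d^+-d^Y\|_F^2\le\|d-d^Y\|_F^2-\frac2q\langle W,d-d^Y\rangle+\frac1q.$$
The initial squared distance is at most $q^2$. It follows that $\langle W,d-d^Y\rangle>1$ cannot hold in all $q^3$ iterations. In some iteration, then, $\langle W,d\rangle\le36\,\mathcal I_K(Y)+1$. By (A.1), a set recorded in that iteration satisfies the required bound. ∎

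**Proof of Theorem 3.2.** Write $m=\|\Omega_*\|_0$, $h_*=h(\Omega_*)+\log\kappa$ and $A_j=\Omega+t_jI$. We show by induction that, outside an event of small probability, the matrix $L$ entering stage $j$ satisfies
$$\tfrac16I\preceq L'A_jL\preceq4I,\qquad R\lesssim h_*\log^4p. \tag{A.2}$$
The constants will not depend on $j$. At $j=0$, we have $I\preceq L'A_0L\preceq2I$ and $R=1$.

Since $m\ge p$, taking $a_0$ small ensures that $\nu\ge2p$. Under (A.2), it also makes $(R+\log(p\kappa))/\nu$ as small as needed.

*The noise.* Condition on the earlier batches, so that $L$ is fixed. Then
$$E:=L'(\tilde\Omega-\Omega)L=L'\Omega^{1/2}\{(\nu-p)G^{-1}-I\}\Omega^{1/2}L,$$
where $G$ is Wishart$_p(\nu,I)$. By (A.2), $\|\Omega^{1/2}L\|^2\le4$.

For clusters $C$ and $C'$, apply (F2) to an orthonormal basis of the span of $\Omega^{1/2}L_C$ and $\Omega^{1/2}L_{C'}$. This span has dimension at most $2R$. Take $z=6\log(p\kappa)$. For $a_1$ large, the $(C,C')$ block of $E$ has operator norm at most $\lambda$, except with probability $2(p\kappa)^{-6}$.

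There are at most $4p^2$ blocks and $N\le5\log\kappa$ stages. The total failure probability is therefore below $1/p$.

*The estimation error.* Put $M=L'\Omega L$ and $M_*=L'\Omega_*L$. Then
$$\|M-M_*\|_F^2\le16\,\mathcal L(\Omega_*,\Omega).$$
The $(C,C')$ block of $M_*$ has rank at most $\|(\Omega_*)_{CC'}\|_0$. Each index belongs to at most $g+1$ clusters, so these ranks sum to at most $m(g+1)^2$.

Let $\mathcal S$ denote the blockwise thresholding operation, so that $\hat M=\mathcal S(M+E)$. Suppose that a block of $M_*$ has rank $r$. By Weyl's inequality, the corresponding block of $\mathcal S(M_*+E)$ has rank at most $r$. The difference of the two blocks has operator norm at most $2\lambda$, and hence squared Frobenius norm at most $8r\lambda^2$.

The map $\mathcal S$ is the proximal map of a sum of nuclear norms, so it is 1-Lipschitz in Frobenius norm. Thus
$$\|\hat M-M\|_F\le2\|M-M_*\|_F+\sqrt{8m}\,(g+1)\lambda.$$
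We have $\lambda^2\lesssim h_*\log^4p/\nu$ and $1/\nu\lesssim\log\kappa/n$. The right side is therefore $\lesssim\sqrt\varepsilon$.

With $K_j=\hat\Omega_j+t_jI$, the lower bound in (A.2) gives
$$\mathcal L(K_j,A_j)\le36\,\|\hat M-M\|_F^2\lesssim\varepsilon. \tag{A.3}$$

*The next basis.* For small $a_0$, (A.3) implies $\frac12A_j\preceq K_j\preceq\frac32A_j$. Since $A_j\succeq\Omega$, we also have $\mathcal L(\Omega_*+t_jI,A_j)\le\varepsilon$. By (F1), $\mathcal L(K_j,\Omega_*+t_jI)\le1/4$ when $a_0$ is small.

Lemma A.2 now shows that every principal submatrix of $K_j$ of size at least two has a $1/4$-balanced cut with mutual information at most $2h_*+1$. This holds for all index sets simultaneously, including those chosen by the routine. By Theorem 3.1, every split in Basis$(K_j)$ has
$$\rho\le200(72h_*+37)\log p.$$

Lemma A.3 gives the bound on $R$ in (A.2), together with $\frac13I\preceq L'A_jL\preceq4I$ for the new $L$. Because $\frac12A_j\preceq A_{j+1}\preceq A_j$, the induction is complete.

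At the last stage, $t_{N-1}\le1/\kappa$, so $A_{N-1}\preceq2\Omega$. By (A.3),
$$\mathcal L(\hat\Omega_{N-1},\Omega)\le4\,\mathcal L(K_{N-1},A_{N-1})\lesssim\varepsilon.$$
In particular, $\hat\Omega_{N-1}$ is positive definite and is the matrix returned. ∎

**Proof of Theorem 3.3.** We may assume $w<p$. For small $a_0$, we have $\nu\ge2p$, and $\tau k\log(3k)$ is as small as needed.

The clusters at a given depth are independent of the batch used at that depth. For fixed $F$, the matrix $(\nu-p+|F|)\hat\Gamma$ is Wishart with scale $\Gamma$ and $\nu-p+|F|$ degrees of freedom. Apply (F2) and a union bound over the $p^{O(k)}$ choices of cluster, $S$ and $U$. With probability at least $1-1/(2p)$, all choices with $|U|\le3k$ satisfy
$$\|\Gamma_{UU}^{-1/2}\hat\Gamma_{UU}\Gamma_{UU}^{-1/2}-I\|^2\le\tau\le1/16. \tag{A.4}$$
We work on this event.

*Some set is accepted.* Let $S$ be a true separator of $C$. Distinct components of $C\setminus S$ are independent under $\Gamma$.

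If $U$ meets more than one component, split it into independent nonempty parts $U_1$ and $U_2$. By (A.4), their estimated canonical correlations are at most $\sqrt\tau/(1-\sqrt\tau)$. Hence $\hat I(U_1;U_2)\le2\tau\min(|U_1|,|U_2|)$. Every inseparable set therefore lies within one true component, and $S$ is accepted.

*Every accepted set gives a good split.* Fix any accepted set, with sides $X$ and $\bar X$. Write $\psi(U)=\hat I(U\cap X;U\cap\bar X)$. We claim that
$$\psi(U)\le2\tau|U|\log_2|U|\qquad(1\le|U|\le3k). \tag{A.5}$$

If $U$ lies on one side, then $\psi(U)=0$. Otherwise $U$ is not inseparable. It then has a partition with $1\le|U_1|\le|U_2|$ and $\hat I(U_1;U_2)\le2\tau|U_1|$. Subadditivity of entropy gives
$$\psi(U)\le\hat I(U_1;U_2)+\psi(U_1)+\psi(U_2).$$
Since $1+\log_2|U_1|\le\log_2|U|$, induction proves (A.5).

The true mutual information $I(U\cap X;U\cap\bar X)$ is the minimum divergence from $N(0,\Gamma_{UU})$ to a product law over the two sides. Compare with the product of the two estimated marginals. By (F1), (A.4) and (A.5),
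$$I(U\cap X;U\cap\bar X)\lesssim|U|\tau+\psi(U)\lesssim\tau k\log p.$$
Since $|C|>k$, Lemma A.4 gives $\mathcal I_{\Omega_{FF}}(X)\lesssim|C|\tau\log p$. Clusters at the same depth are disjoint, so
$$\sum_{\text{splits}}\mathcal I_{\Omega_{FF}}(X)\lesssim p\tau\log^2p\lesssim\frac{pw\log^4p}{n}. \tag{A.6}$$

*The selected model contains a good approximation.* Let $\mathsf P_C=N(0,\Omega_{CC}^{-1})$. Define $\mathsf Q_C$ recursively, with $\mathsf Q_C=\mathsf P_C$ at a leaf. At any other cluster, draw $x_{S_C}$ from its marginal law under $\mathsf P_C$ and put
$$x_F=E_{\mathsf P_C}(x_F\mid x_{S_C})+\xi,$$
where $\xi$ is independent of $x_{S_C}$ and has law $\mathsf Q_X\otimes\mathsf Q_{\bar X}$.

Under $\mathsf P_C$, the corresponding residual has law $\mathsf P_F$. The formula for Gaussian divergence therefore gives
$$\mathrm{KL}(\mathsf Q_C,\mathsf P_C)=\mathrm{KL}(\mathsf Q_X,\mathsf P_X)+\mathrm{KL}(\mathsf Q_{\bar X},\mathsf P_{\bar X})+\mathcal I_{\Omega_{FF}}(X).$$

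At the root, $\mathrm{KL}(\mathsf Q,\mathsf P)$ equals the sum in (A.6). By (F1), the same bound holds for $\mathrm{KL}(\mathsf P,\mathsf Q)$ up to a constant. By construction, $\mathsf Q$ belongs to the regression model fitted in the last step.

*The final fit.* Let $\mathsf P^\circ$ be the law given by the population versions of the selected regressions. It minimizes $\mathrm{KL}(\mathsf P,\cdot)$ over that model, so $\mathrm{KL}(\mathsf P,\mathsf P^\circ)\le\mathrm{KL}(\mathsf P,\mathsf Q)$.

For regression $i$, let $\theta_i$ be the population coefficients, $s_i^2$ the residual variance, and $\Sigma_i$ the covariance of the regressors. The fitted law satisfies
$$\mathrm{KL}(\mathsf P,\hat{\mathsf P})=\mathrm{KL}(\mathsf P,\mathsf P^\circ)+\frac12\sum_i\left\{\frac{\|\hat\theta_i-\theta_i\|_{\Sigma_i}^2}{\hat s_i^2}+\frac{s_i^2}{\hat s_i^2}-1-\log\frac{s_i^2}{\hat s_i^2}\right\}.$$

Each regression involves at most $k(g+1)$ variables and uses an independent batch. Whiten its regressors and its population residual, and write their sample covariance as $I+\Delta_i$. By (F2), with probability at least $1-1/(2p)$, we have $\|\Delta_i\|^2\lesssim k\log p/\nu$ for all $i$.

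The normal equations give $\|\hat\theta_i-\theta_i\|_{\Sigma_i}/s_i\lesssim\|\Delta_i\|$ and $|\hat s_i^2/s_i^2-1|\lesssim\|\Delta_i\|$. The last sum is therefore $\lesssim pw\log^2p/n$. Combining this with (A.6) and (F1) proves the error bound. Each row of $\hat T$ has at most $k(g+1)$ nonzero entries. ∎
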